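# ALLOCATION UNDER DELAYED FEEDBACK: AN ELEMENTARY PROOF IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that mixes a source classifier with learned corrections has two natural competitors: one well-tuned correction, and one mixture with constant weights. The allocation theorem of FORTA states that a discounted macro-F1 router can beat both when labels are sparse and late. Its original proof relies on computer-verified interval enclosures and large numerical convolutions. This work proves the theorem by hand, with the same router, priors, anchor strengths, and feedback protocol. The construction has one feature, which takes two magnitudes in each regime. Four derivative signs locate the fitted corrections, four comparisons give the risks of their mixtures, and Hoeffding's inequality controls the feedback. Population and empirical fits are covered by one argument. The routed risk bound falls from .219737 to .1625, neither oracle risk decreases, and the replay size and routing horizon become explicit.

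## 1 INTRODUCTION

A deployed classifier may need different corrections at different times. FORTA (Anonymous, 2026) keeps the source predictor, trains several corrections on delayed labels, and weights all candidates by the quality of their earlier predictions. Its main theoretical result, Theorem 5.2, shows that this allocation can be strictly useful. There are two target regimes on which the router outperforms both the best anchor strength for each regime and every fixed pool. The advantage survives finite replay, label delay, and sufficiently slow alternation between the regimes.

The original proof uses ten atoms in three dimensions. It follows a regularization path through 128 parameter intervals, each certified by a fixed-point enclosure. Its gain requires two correlated F1 scores to lie within .0077 of each other. The routing probabilities are bounded through a degree-six moment expansion, convolutions on arrays of 1,500,001 entries, and a floating-point error analysis. A further continuity argument passes from population fits to learned fits. We know of no other proof.

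The theorem asserts existence, so a different example can remove these steps. Ours rests on three observations. First, a linear head on one feature has only three possible decision rules, which settles the whole regularization path at once. Second, the router never gives the source less than .0016 of the weight, and this is enough to overturn a sufficiently hesitant mistake. The pool can therefore beat all of its members while their scores are far apart. Third, the argument needs only coarse intervals for the fitted weights. These intervals hold for every sample with roughly the right composition, so learning needs no perturbation analysis.

## 2 Related Work

**Anchored corrections and delayed allocation.** The statement, router, and comparators are due to Anonymous (2026). We keep that paper's plan of one regime where pooling helps and one where the source is restored. We also reuse its effective sample size calculation, its union bound over recent fits, and its count of two feedback waits. Each is derived below, and none of its lemmas or certificates is assumed. Its separate two-world lower bound already has a short proof and is not treated here.

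**Convex losses and mixtures of sigmoids.** A few large inputs can pull a convex-loss minimizer away from the most accurate linear classifier (Long & Servedio, 2008). Our regime $B$ is, up to reflection, an instance of the four-point example of Ben-David et al. (2012, Proposition 1). Mixtures of logistic predictions leave the linear class, a fact exploited in improper logistic regression (Foster et al., 2018; Di Gennaro et al., 2026). We combine the two effects so that the regimes demand incompatible source weights.

**Weight floors and score margins.** Reserving some weight for every expert is the device behind fixed share (Herbster & Warmuth, 1998). Wu et al. (2026) analyze recurring concepts by turning an assumed score lead into a dominant exponential weight. We use the same standard conversion and prove the required lead for discounted macro-F1.

## 3 Problem: Routing Anchored Corrections with Late Labels

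Labels are $Y\in\{0,1\}$, frozen features are $Z$, and $\sigma(x)=1/(1+e^{-x})$. The source has weight $w_0$ and feature second moment $\Sigma\succ0$. Given a population or empirical distribution, the correction of strength $\lambda$ minimizes

$$
J(w)=\mathbb E\big[\log(1+e^{w^\top Z})-Yw^\top Z\big]+\frac{\lambda}{2}(w-w_0)^\top\Sigma(w-w_0). \tag{1}
$$

Let $w_1,w_2$ be the minimizers at $\lambda=.02$ and $\lambda=3$. The three candidates are $p_k(z)=\sigma(w_k^\top z)$ for $k=0,1,2$. A pool is $\sum_kq_kp_k$, with $q$ in the probability simplex $\Delta_3$. In regime $r\in\{A,B\}$, a predictor has risk $R_r(p)=P_r(\mathbf 1\{p(Z)\ge1/2\}\ne Y)$.

**Comparators.** Write $p^r_{(\lambda)}$ for the population fit in regime $r$, with $\lambda=\infty$ denoting the source. Write $p_k^r$ for the three population candidates. The two oracle risks are

$$
R^*_{\rm scalar}=\frac12\sum_r\inf_{\lambda\in[.02,\infty]}R_r\big(p^r_{(\lambda)}\big),
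\qquad
R^*_{\rm fixed}=\inf_{q\in\Delta_3}\frac12\sum_rR_r\Big(\sum_kq_kp_k^r\Big).
$$

**Feedback.** Examples are independent draws from the current regime and arrive in batches. After a batch is predicted, $m=3$ of its indices are queried uniformly, independently of the data. With delay $d\ge0$, the release from batch $s$ is first usable in batch $s+\max\{1,d\}$. Under replay size $W$, both corrections minimize (1) on the latest $W$ released examples, whatever their mixture weights. We write $\mathcal R_T$ for expected classification error averaged over $T$ batches.

**Router.** Candidate $k$ has a confusion matrix $C_k$, initially zero. Each release multiplies it by $\rho=.98$ and adds the three new outcomes, using the predictions saved at query time. The score $F_k$ is the mean of

$$
\frac{2C_k(c,c)}{\sum_bC_k(c,b)+\sum_bC_k(b,c)}
$$

over the true classes $c$ whose discounted count exceeds $10^{-12}$. The weights are

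$$
q=.98\,\operatorname{softmax}(\log\pi+32F)+.02\,\pi,\qquad \pi=(.08,.46,.46). \tag{2}
$$

In particular, $q_0\ge.0016$. Nothing is reset when the regime changes. Start-up conventions affect finitely many batches and play no role below.

## 4 Construction: Two Feature Magnitudes per Regime

Take $X=Z\in\mathbb R$, $w_0=-1$, and $\Sigma=10^{-3}$. The source law is $Z\sim N(0,\Sigma)$ with $P(Y=1\mid Z)=\sigma(-Z)$, so the source model is well specified.

In each target regime, let $Y$ be a fair coin and put $Z=(2Y-1)S$. The signed feature $S$ is independent of $Y$ and takes two values. With $\nu=.225$, they are:

| Regime | Common value, mass $1-\nu$ | Rare value, mass $\nu$ |
|---|---|---|
| $A$ | $S=10^5$ | $S=-1$ |
| $B$ | $S=-1/10$ | $S=1$ |

Both regimes have balanced classes and deterministic labels. Their input marginals differ. Their conditionals also differ: the inputs $Z=\pm1$ occur in both regimes and receive opposite labels.

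A head $\sigma(wz)$ is correct when $wS>0$ and wrong when $wS<0$. The source is therefore correct exactly on the rare examples of $A$ and the common examples of $B$.

## 5 Analysis: The Allocation Gain and Its Feedback Cost

**Theorem 5.1 (Allocation advantage with explicit constants).** *For the construction above,*

$$
U:=.1625\;<\;R^*_{\rm scalar}=.225\;<\;R^*_{\rm fixed}=.3875 .
$$

*The following hold for every finite delay $d$.*

*(i) Stationary regimes. With population candidates and at least 500 releases, the expected routed risk, averaged equally over the two regimes, is at most $U$. If the corrections are instead fitted to a number of released labels tending to infinity, this bound holds in the limit superior. The corresponding risk of every fixed pool then has limit inferior at least $R^*_{\rm fixed}$.*

*(ii) Alternating regimes. Given $\epsilon>0$, take $H=500$ and any positive multiple $W$ of three with $W\ge800\log(1002/\epsilon)$. If the regimes alternate in segments of $D$ batches, then*

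$$
\limsup_{T\to\infty}\mathcal R_T^{\rm route}\le U+e_D,
\qquad
e_D=\epsilon+\frac{\lceil W/m\rceil+H+2d}{D}. \tag{3}
$$

*For every constant $q\in\Delta_3$, the pool of the same learned candidates satisfies*

$$
\liminf_{T\to\infty}\mathcal R_T^{q}\ge R^*_{\rm fixed}-e_D. \tag{4}
$$

*Consequently the router strictly outperforms the scalar oracle and all these fixed pools when*

$$
e_D<\min\{R^*_{\rm scalar}-U,\ (R^*_{\rm fixed}-U)/2\}=.0625 .
$$

This contains Theorem 5.2 of Anonymous (2026). The example given there has $(U,R^*_{\rm scalar},R^*_{\rm fixed})=(.219737,.225,.30)$. It requires $e_D<.005263$ and leaves $W$ and $H$ unspecified. Here $\epsilon=.01$, $W=9300$, and any $D\ge20(3600+2d)$ suffice.

**Why one feature is enough.** In both regimes the larger value of $|S|$ controls the logistic fit, so both corrections have positive weights and contradict the source. In $A$ they are right on the common examples, and the router favors them. Their mistakes on the rare examples are so hesitant that the source's guaranteed share repairs them. In $B$ the corrections are wrong on the common examples, and the router favors the source. A fixed pool would need $q_0<1/2$ for the common examples of $A$ and $q_0>1/2$ for those of $B$.

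Appendix A.1 gives the complete proof. Appendix A.2, which the theorem does not need, shows that the regimes can also be made linearly separable.

## 6 Conclusion

The allocation advantage follows from a one-dimensional example and coarse inequalities. The router's prior share lets the pool improve on every single head, and conflicting demands on the source weight defeat every fixed pool. Like the original result, this is an existence statement. The example uses widely separated feature scales and a low-confidence source, and it makes no claim about natural data.

## A Proofs and a Supporting Variant

### A.1 Proof of Theorem 5.1: fitting, pooling, and routing

The only external result is Hoeffding's inequality (Hoeffding, 1963, Theorem 2). For independent $I_i\in[0,1]$, positive constants $b_i$, and $u>0$,

$$
\Pr\Big(\sum_ib_i(I_i-\mathbb EI_i)\ge u\Big)\le\exp\Big(-2u^2\Big/\sum_ib_i^2\Big). \tag{5}
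$$

The same bound holds for the lower tail.

**The fitted corrections.** Call a distribution on the examples of regime $r$ *typical* if its rare mass $f$ lies in $[1/5,1/4]$. Corrections fitted to such a distribution are *typical for $r$*. The population is typical because $\nu$ is the midpoint of this interval. By (5), the empirical distribution of $n$ independent examples fails to be typical with probability at most

$$
2e^{-2n(1/40)^2}=2e^{-n/800}. \tag{6}
$$

**Lemma A.1.** *Typical corrections satisfy $w_1,w_2\in(10^{-4},10^{-3})$ in $A$ and $w_1,w_2\in(1,2)$ in $B$.*

*Proof.* The loss in (1) equals $\log(1+e^{-wS})$. The derivatives of the objective in the two regimes are therefore

$$
\begin{aligned}
J_A'(w)&=-10^5(1-f)\,\sigma(-10^5w)+f\sigma(w)+\lambda(w+1)/1000,\\
J_B'(w)&=\tfrac1{10}(1-f)\,\sigma(w/10)-f\sigma(-w)+\lambda(w+1)/1000.
\end{aligned}
$$

Both are strictly increasing. Since $0<\lambda\le3$, the last term is positive for $w\ge0$ and at most $.006$ for $w\le1$. Using $\sigma(-10)>10^{-5}$, $\sigma(.1)\le.525$, $\sigma(-1)>1/4$, and $\sigma(-2)<1/8$ gives

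$$
\begin{aligned}
J_A'(10^{-4})&<-\tfrac34+\tfrac14+.006<0, &\qquad J_A'(10^{-3})&>-10^5e^{-100}+\tfrac1{10}>0,\\
J_B'(1)&<.042-.05+.006<0, & J_B'(2)&>\tfrac3{80}-\tfrac1{32}>0.
\end{aligned}
$$

Each derivative thus vanishes inside the stated interval. □

Call a candidate a *leader* if it is a correction in $A$ or the source in $B$. By Lemma A.1, when the corrections are typical, leaders are correct exactly on common examples. The other candidates are correct exactly on rare examples.

**The risk of a pool.** Only the source weight needs to be tracked.

**Lemma A.2.** *With typical corrections, a pool has the following risks.*

| Case | Regime | Source weight | Risk |
|---|---|---|---|
| (a) | $A$ | $q_0\ge1/2$ | $1-\nu$ |
| (b) | $A$ | $.0016\le q_0\le1/3$ | $0$ |
| (c) | $B$ | $q_0\le1/2$ | $1-\nu$ |
| (d) | $B$ | $q_0\ge2/3$ | $\nu$ |

*Proof.* Put $\phi(x)=2\sigma(x)-1=\tanh(x/2)$. This function is odd and strictly increasing. On $[0,\infty)$ it is concave and at most $\min\{1,x/2\}$. For $s=|Z|>0$, write

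$$
q_1\phi(w_1s)+q_2\phi(w_2s)=(1-q_0)\,c(s),
$$

where $c(s)$ is a convex combination of $\phi(w_1s)$ and $\phi(w_2s)$. The pool makes the source's decision if $q_0\phi(s)>(1-q_0)c(s)$. It makes the corrections' decision if the strict reverse inequality holds.

(a) Since $w_1,w_2<1$, we have $c(s)<\phi(s)$. The pool always follows the source.

(b) At $s=10^5$, we have $c(s)>\phi(10)>1/2$, so $(1-q_0)c(s)>1/3\ge q_0\phi(s)$. The pool follows the corrections, which are right. At $s=1$, we have $\phi(1)>1/3$, so $c(1)<.0005<.0016/3<q_0\phi(1)$. The pool follows the source, which is right.

(c) Since $w_1,w_2>1$, we have $c(s)>\phi(s)$. The pool always follows the corrections.

(d) Since $w_1,w_2<2$, we have $c(s)<\phi(2s)\le2\phi(s)$. The pool always follows the source. □

**Both oracle values.** In either regime the two values of $S$ have opposite signs. A head with $w\ne0$ therefore has risk $\nu$ or $1-\nu$, and $w=0$ gives risk $1/2$. A population leader attains $\nu$. Hence $R^*_{\rm scalar}=\nu=.225$.

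Every fixed $q$ falls under (a) or (c), so its average risk is at least $(1-\nu)/2$. The choice $q=\pi$ attains this value by (b) and (c). Hence $R^*_{\rm fixed}=(1-\nu)/2=.3875$.

**From accuracy to routing weight.** The *discounted accuracy* of a candidate is the trace of its confusion matrix divided by the sum of its entries.

**Lemma A.3.** *If every leader has discounted accuracy at least $.7$ and every other candidate has discounted accuracy at most $.3$, then (2) gives the leaders total weight greater than $2/3$.*

*Proof.* Normalize a confusion matrix to total mass one. Let $x_0,x_1$ be its diagonal entries, $a=x_0+x_1$ its accuracy, and $\bar a=1-a$. The classes included in macro-F1 are the same for all candidates.

If both classes are included, then

$$
F=\frac{x_0}{2x_0+\bar a}+\frac{x_1}{2x_1+\bar a},
\qquad\text{so}\qquad
\frac a{1+a}\le F\le a.
$$

The lower bound holds because each denominator is at most $1+a$. The upper bound follows from concavity of $x\mapsto x/(2x+\bar a)$. Each leader therefore outscores each other candidate by at least $7/17-3/10>1/9$.

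If only class $c$ is included, then $F=2x_c/(2x_c+\bar a)$ with $a-10^{-12}\le x_c\le a$. Leaders score above $.8$ and the others below $.5$, so the gap again exceeds $1/9$.

The leaders have prior mass at least $.08$, and $e^{32/9}>30$. Their total weight thus exceeds

$$
.98\cdot\frac{.08\cdot30}{.08\cdot30+.92}>\frac23. \qquad\square
$$

**The risk in one batch.** The next lemma serves for population fits, growing samples, and finite replay alike.

**Lemma A.4.** *Fix a batch in regime $r$ whose latest $H=500$ releases all come from $r$. Consider the current corrections and those that made the saved predictions in these releases. Suppose that, with probability at least $1-\delta$, all these $H+1$ pairs are typical for $r$. Then the expected routed error in this batch is at most $.05+\delta$ if $r=A$, and at most $\nu+.05+\delta$ if $r=B$.*

*Proof.* Let $\xi$ be the discounted fraction of rare examples in these releases. It is a weighted mean of $3H$ independent Bernoulli$(\nu)$ variables. Each of the three examples of age $j=0,\dots,H-1$ has weight $(1-\rho)\rho^j/[3(1-\rho^H)]$. Since $\rho^H<e^{-10}<.001$, the squared weights sum to

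$$
\frac{1-\rho}{3(1+\rho)}\cdot\frac{1+\rho^H}{1-\rho^H}
=\frac1{297}\cdot\frac{1+\rho^H}{1-\rho^H}<\frac1{296}.
$$

By (5),

$$
\Pr(\xi>.299)\le\exp\big(-2\cdot296\cdot(.074)^2\big)<e^{-3}<.05.
$$

By a union bound, outside an event of probability at most $.05+\delta$, all the pairs are typical and $\xi\le.299$. No independence between fitting and scoring is needed.

Assume both properties. If $L\ge H$ releases have occurred, the older ones carry a fraction $(\rho^H-\rho^L)/(1-\rho^L)\le\rho^H$ of the confusion mass. Whatever they contain, each leader's discounted error and each other candidate's discounted accuracy are at most $\xi+\rho^H<.3$. Lemma A.3 and the floor in (2) now give $.0016\le q_0<1/3$ in $A$ and $q_0>2/3$ in $B$.

The current batch is independent of the released data. Its conditional expected error is therefore $0$ in $A$ and $\nu$ in $B$, by Lemma A.2(b,d). On the exceptional event the error is at most one. □

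The average of the two bounds is $\nu/2+.05+\delta=U+\delta$.

**Stationary regimes.** Population corrections are typical, so Lemma A.4 applies with $\delta=0$. For fits on growing samples, (6) and a union bound over $H+1$ samples allow $\delta\to0$. In that case Lemma A.2(a,c) also gives every fixed pool average risk at least $(1-\nu-\delta)/2$, which tends to $R^*_{\rm fixed}$. This proves (i).

**Finite replay and regime changes.** Put $\ell=\max\{1,d\}$ and $N=W/3+H+2d$, so that $e_D=\epsilon+N/D$. If $e_D\ge1$, both (3) and (4) are trivial. Assume $e_D<1$, and number the batches of a segment $1,\dots,D$.

At batch $t$, the latest $H$ releases come from batches $t-\ell-H+1,\dots,t-\ell$. The corrections used at batch $s$ are fitted to queries from batches $s-\ell-W/3+1,\dots,s-\ell$. The earliest batch entering any of the $H+1$ fits in Lemma A.4 therefore has index

$$
t-W/3-H-2(\ell-1)\ \ge\ t-N.
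$$

For $t>N$, all these releases and replay windows lie in the current segment. By (6) and a union bound, the lemma applies with

$$
\delta=2(H+1)e^{-W/800}=1002\,e^{-W/800}\le\epsilon.
$$

Bound the error by one on the first $N$ batches of each segment. The average routed error over every period of $2D$ batches is then at most $U+\epsilon+N/D$. An incomplete final period does not affect the limit, so (3) follows.

Finally, fix $q$. Consider regime $A$ if $q_0\ge1/2$, and regime $B$ otherwise. At every batch $t>N$ of that regime, the corrections are typical with probability at least $1-\epsilon$. Lemma A.2(a,c) gives expected error at least $1-\nu-\epsilon$ there. Hence

$$
\liminf_{T\to\infty}\mathcal R_T^q\ \ge\ \frac12\Big(1-\frac ND\Big)(1-\nu-\epsilon)\ \ge\ R^*_{\rm fixed}-e_D.
$$

This is (4). The final assertion follows by comparing (3) with $R^*_{\rm scalar}$ and with (4). Theorem 5.1 is proved. □

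### A.2 A linearly separable variant

The regimes of Anonymous (2026) are linearly separable, although the theorem does not require this. One small extra coordinate gives our example the same property.

**Proposition A.5.** *Theorem 5.1 also holds, with the same constants, for two linearly separable regimes in $\mathbb R^2$ that differ in both marginal and conditional.*

*Proof.* Replace each rare value $s$ of $S$ by $(s,0)$ and each common value $s$ by $(s,\eta)$, where $0<\eta\le10^{-5}$. Take $w_0=(-1,-1)$ and $\Sigma=10^{-3}I$, with the corresponding well-specified Gaussian source. The marginals differ, and the shared inputs $\pm(1,0)$ still receive opposite labels. Each regime is separable: choose the first weight to classify the rare examples, then take the second weight large.

For a fitted head $(w,v)$ with $\lambda\ge.02$, stationarity in $v$ gives $10^{-3}\lambda(v+1)\le\eta$. Thus $v\le-1/2$, which also holds for the source. If such a head has nonnegative margin on the rare examples, its margin on the common examples is negative. Every head available to the scalar oracle therefore has risk at least $\nu$.

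At $\lambda\in\{.02,3\}$, the Hessian of (1) is positive definite, so the minimizer is continuous in $(\eta,f)$. At $\eta=0$, all margins equal their one-dimensional values. The proofs of Lemmas A.1 and A.2 give strict signs for the candidate and pool margins, over compact ranges of $f$ and $q$. These signs persist for all sufficiently small $\eta>0$. The leaders and the table of pool risks are then unchanged, and the rest of Appendix A.1 applies as written. □
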